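# Nash Equilibrium Seeking for Nonlinear Players of Unknown Order Over Weight-Unbalanced Digraphs: Sharp Limits for Smooth Time-Invariant Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng and Luo showed that players with globally Lipschitz dynamics of a known order $n$ can reach the Nash equilibrium of a strongly monotone game exponentially, by output feedback over a strongly connected digraph. This paper determines the price of knowing only that each order lies between $1$ and $n$. We construct one distributed fixed-gain algorithm for all these orders, with bandwidth at most $(n\log n)^{2n}e^{O(n)}$. For scalar decisions, we prove that this is optimal up to the factor $e^{O(n)}$ among finite-dimensional, time-invariant, continuously differentiable algorithms that give global exponential stability, even centralized ones. In the same class we obtain matching bounds on the delay margin and the noise gain. We also show that a loop with $O(n)$ controller states needs doubly exponential bandwidth.

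## 1. Introduction

When generators compete in a market or vehicles choose their positions, each decision is the output of a physical system. A Nash equilibrium must then be reached by feedback, with incomplete knowledge of that system.

Existing algorithms tolerate several kinds of uncertainty. For example, after the consensus-based scheme of [2] for first-order players, [3] treated multi-integrator players with disturbances, and [4, 5] treated high-order players with unknown parameters. Deng and Luo [1] allowed unknown Lipschitz nonlinearities, unmeasured derivatives and weight-unbalanced digraphs.

Each of these controllers is built for a given order of the player, although the order is itself part of the model. For a single linear plant, control with only a bound on the relative degree was studied in [6, 7]. The closest result is that of Hoagg and Bernstein [7], whose compensator covers minimum-phase linear plants. Its coefficients are powers of one large gain with exponents formed from Fibonacci numbers, so they grow doubly exponentially in the bound $n$. We know of no earlier result that decides how much of this growth is necessary.

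This paper asks how far the output-based result of [1] can be extended in this direction. There are three contributions.

(i) We give a distributed algorithm that converges globally and exponentially for players of different, unknown orders in $\{1,\dots,n\}$. Its bandwidth is at most $(n\log n)^{2n}e^{O(n)}$.

(ii) For scalar decisions, we prove a matching lower bound for every smooth, finite-dimensional, time-invariant algorithm that gives global exponential stability. In this class the best delay margin is $(n\log n)^{-2n}e^{O(n)}$, and the best noise gain is $(n\log n)^{n^2/2}e^{O(n^2)}$. With a known order, bandwidth $O(n)$ suffices.

(iii) In the same class, if the loop has controller order at most $q$, where $q\ge n$, the best bandwidth $\Lambda$ satisfies $\log\log\Lambda=\Theta(n^2/q+\log n)$. Doubly exponential growth is therefore unavoidable when $q=O(n)$.

Several ideas are borrowed. Generating references by a virtual game follows [2, 4]. Reading simultaneous stabilization as a problem of omitted values is classical; see [8, 9]. Treating an interval of uncertain parameters by conformal mapping goes back to [10].

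Section 2 gives the tools and the problem. Section 3 proves the upper and lower bounds. Section 4 works out two examples, and Section 5 concludes.

## 2. Preliminaries and Formulation

### 2.1. Preliminaries

*Notations.* $\mathbb C_+$ is the open right half-plane, $\overline{\mathbb C}_+$ is its closure, and $\mathbf i=\sqrt{-1}$. Logarithms are natural. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. A rational function has modulus $\infty$ at its poles.

#### 2.1.1. Graph Theory

The digraph $\mathcal G$ has $N\ge2$ nodes and Laplacian $L$. The weight $a_{ij}$ is positive if node $i$ hears node $j\ne i$, and is zero otherwise. No balance condition is imposed.

**Lemma 1.** *If $\mathcal G$ is strongly connected and $M\neq0$ is a nonnegative diagonal matrix, then $-(L+M)$ is Hurwitz.*

This follows from Gershgorin's theorem and the nonsingularity of irreducibly diagonally dominant matrices.

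#### 2.1.2. Complex Analysis

**Lemma 2** (Schottky's theorem, in the form of Ahlfors [11]). *If $\phi$ is holomorphic in the unit disc and omits $0$ and $1$, then*
$$\log|\phi(z)|\le\frac{1+|z|}{1-|z|}\big(7+\max\{0,\log|\phi(0)|\}\big).$$

Suppose that $\phi$ is holomorphic in $\mathbb C_+$ and omits $0$ and $1$. Applying Lemma 2 to $\phi$ and $1/\phi$, with $z=(s-s_0)/(s+\bar s_0)$, gives
$$\big|\log|\phi(s)|\big|\le D(s,s_0)\Big(7+\big|\log|\phi(s_0)|\big|\Big),\qquad D(s,s_0)=\frac{1+|z|}{1-|z|}.\tag{1}$$
Here $D\le4/3$ if $|s-s_0|\le\frac14\operatorname{Re}s_0$. For positive $s,s_0$, we have $D=\max\{s/s_0,s_0/s\}$.

**Lemma 3** (two-constants theorem; see [12]). *Let $P$ be holomorphic in a domain $\Omega\subset\mathbb C_+$, with $|P|\le M_1$. Suppose that $\limsup|P|\le M_0\le M_1$ at every point of a Borel set $S\subset\partial\Omega$. Then $|P(s)|\le M_1(M_0/M_1)^{h(s)}$, where $h$ is the harmonic measure of $S$ in $\Omega$.*

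### 2.2. Problem Formulation

Player $i$ has a decision $x_i\in\mathbb R^m$, a cost $J_i(x_i,x_{-i})$, and dynamics
$$x_i^{(n_i)}=f_i\big(x_i,\dots,x_i^{(n_i-1)}\big)+u_i,\qquad n_i\in\{1,\dots,n\}.\tag{2}$$
The bound $n\ge2$ is known. The orders $n_i$ and the functions $f_i$ are unknown, and derivatives are not measured. We use the assumptions of [1], with the Lipschitz constants of $f_i$ set to one.

**Assumption 1.** $\mathcal G$ is strongly connected.

**Assumption 2.** $\|f_i(z_0,\dots,z_{n_i-1})-f_i(z_0',\dots,z'_{n_i-1})\|\le\sum_l\|z_l-z_l'\|$ for all arguments.

**Assumption 3.** Each $J_i$ is $C^1$ and convex in $x_i$. The map $\mathcal F=\operatorname{col}(\nabla_{x_1}J_1,\dots,\nabla_{x_N}J_N)$ is $\omega$-strongly monotone and $\theta$-Lipschitz.

The game then has a unique Nash equilibrium $x^*$, which is the zero of $\mathcal F$.

**Definition 1.** A finite-dimensional algorithm
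$$\dot\xi=\Phi(\xi,x),\qquad u=\Psi(\xi,x)$$
with locally Lipschitz maps is *$n$-universal* if, for all players (2) satisfying Assumption 2, the closed loop has a globally exponentially stable equilibrium with $x=x^*$. It is *smooth* if $\Phi$ and $\Psi$ are $C^1$.

The maps may depend on $n$, the game and the digraph. The lower bounds do not require them to be distributed.

To measure a smooth $n$-universal algorithm, let $m=1$ and consider the following test configurations. Players $2,\dots,N$ obey $\dot x_i=u_i$. Player 1 obeys $p(d/dt)x_1=u_1$, where
$$p\in\mathcal P=\{s,s^2,\dots,s^{n-1}\}\cup\{s^n-ws^{n-1}:-1\le w\le1\}.$$
All these configurations have the same equilibrium equations $\Phi=0$, $\Psi=0$. Hence they share the same unique solution $(\xi^*,x^*)$.

Linearize the algorithm and players $2,\dots,N$ at this point, and let $K(s)$ be the transfer function from $x_1$ to $u_1$. It is real, rational, proper and independent of $p$.

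**Lemma 4.** *$K(s)\ne p(s)$ for all $p\in\mathcal P$ and $s\in\overline{\mathbb C}_+$.*

*Proof.* An exponentially stable equilibrium of a $C^1$ system has a Hurwitz linearization. Its characteristic polynomial is $\det(sI-A)(p(s)-K(s))$, where $A$ is the state matrix of the subsystem defining $K$. ∎

**Definition 2.** The algorithm has the following four indices.

- The *bandwidth* is $\Lambda=\sup\{\nu\ge0:|K(\mathbf i\nu)|\ge\nu\}$.
- The *delay margin* is $\tau=\inf\{t\ge0:K(s)e^{-ts}=s\text{ for some }s\in\overline{\mathbb C}_+\}$.
- The *noise gain* is $\Gamma=\max_{1\le k\le n}\|T_k\|_\infty$, where $T_k=s^kK/(s^k-K)$.
- The *order* $q$ is the degree of $K$.

**Remark 1.** $\Lambda$ and $\tau$ are the highest crossover frequency and the classical delay margin of the loop when player 1 turns out to be an integrator. $T_k$ maps measurement noise to the input of a player of order $k$. None of the indices depends on the coordinates of $\xi$. Also, $q\le\dim\xi+N-1$.

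## 3. Main Results

### 3.1. Distributed Algorithm for Unknown Orders

Choose an integer $H\ge1$, and put $g=400H$ and $c_n=ng$. For $k=n,\dots,2$, define
$$b_k=gc_k,\qquad d_k=b_k(c_k/g)^{1/H},\qquad c_{k-1}=gd_k.\tag{3}$$
Thus $d_k\ge b_k$ and $c_{k-1}\ge g^2c_k$. Every player uses the compensator
$$C(s)=c_n\frac{(s+1)^n}{s}\prod_{k=2}^nG_k(s),\qquad G_k(s)=\frac{(1+s/d_k)^{H-1}}{(1+s/b_k)^H}.\tag{4}$$
It is proper and has degree at most $(n-1)H+1$.

The algorithm for player $i$ is
$$\begin{aligned}
u_i&=C(s)\,(y_i-x_i),\\
\dot y_i&=-\alpha\nabla_{x_i}J_i(y_i,\hat y^i_{-i}),\\
\dot{\hat y}^i_j&=-\sum_{k=1}^Na_{ik}(\hat y^i_j-\hat y^k_j)-a_{ij}(\hat y^i_j-y_j),\qquad j=1,\dots,N.
\end{aligned}\tag{5}$$
The first line denotes a minimal realization of $C$ for each coordinate. The variable $y_i$ is a reference decision, and $\hat y^i_j$ is player $i$'s estimate of $y_j$.

Near the frequency $c_k$, the compensator is close to $c_ks^{k-1}$, so a player of order $k$ sees a first-order crossover. The factor $G_k$ then lowers the gain steeply to the value needed for order $k-1$.

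**Lemma 5.** *For $1\le k\le n$, $0\le t\le1/(200c_1)$ and $s\in\overline{\mathbb C}_+\setminus\{0\}$,*
$$|s^k+C(s)e^{-ts}|\ge\frac{c_n}{4}\max\{1,|s|\}^{k-1}.\tag{6}$$

*Proof.* By (3), $b_j^H/d_j^{H-1}=c_{j-1}/c_j$. Hence
$$G_j=\frac{c_{j-1}}{c_js}\,\tilde G_j,\qquad \tilde G_j=\frac{(1+d_j/s)^{H-1}}{(1+b_j/s)^H}.$$
For each $k$ this gives
$$Ce^{-ts}=c_ks^{k-1}U_kV_k,\qquad U_k=\Big(1+\frac1s\Big)^n\prod_{j=k+1}^n\tilde G_j,\qquad V_k=e^{-ts}\prod_{j=2}^kG_j.\tag{7}$$

We use $|\log(1+z)|\le2|z|$ for $|z|\le1/2$. If $|s|\le4c_k$, then
$$|\log V_k|\le\frac4{200}+\frac{16H}{g}\sum_{j=2}^k\frac{c_k}{c_j}\le\frac1{50}+\frac{17H}{g}=\frac1{16}.$$
If $|s|\ge c_k/4$, then
$$|\log U_k|\le\frac{8n}{c_n}+\frac{16H}{g}\sum_{j=k+1}^n\frac{c_{j-1}}{c_k}\le\frac{25H}{g}=\frac1{16}.$$
Each such factor, and any product of two of them, is within $1/4$ of $1$. Since $d_j\ge b_j$, we also have
$$|V_k|\le1,\qquad |\tilde G_j|\ge\frac{|s|}{|s|+b_j}\qquad\text{on }\overline{\mathbb C}_+\setminus\{0\}.$$

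There are four cases.

(a) If $|s|\ge4c_k$, then $|s+c_kU_kV_k|\ge4c_k-\frac54c_k$, and (6) follows from (7).

(b) If $c_k/4\le|s|\le4c_k$, then $\operatorname{Re}(s+c_kU_kV_k)\ge\frac34c_k$, and (6) follows again.

(c) Suppose that $c_{j+1}/4\le|s|\le c_j/4$ with $k\le j<n$. Then $|s|+b_{j+1}\le\frac38c_j$, so
$$|Ce^{-ts}|=c_j|s|^{j-1}|U_{j+1}V_j||\tilde G_{j+1}|\ge2|s|^j\ge2|s|^k.$$
The left side of (6) is therefore at least $|s|^k\ge\frac{c_n}4|s|^{k-1}$.

(d) If $|s|\le c_n/4$, then $|Ce^{-ts}|\ge\frac34c_n\max\{1,|s|\}^{n-1}$, while $|s|^k\le\frac14c_n\max\{1,|s|\}^{k-1}$. This gives (6). ∎

**Theorem 1.** *Under Assumptions 1 and 3, there is $\alpha^*>0$, depending only on $\mathcal G,\omega,\theta$, such that algorithm (5) is $n$-universal for all $n\ge2$, $H\ge1$, $m\ge1$ and $0<\alpha<\alpha^*$.*

*Proof.* Put $\bar y=y-x^*$ and $\tilde y=\hat y-1_N\otimes y$. Then
$$\dot y=-\alpha(\mathcal F(y)+\Delta),\qquad\|\Delta\|\le\theta\|\tilde y\|,\qquad\dot{\tilde y}=-\mathcal H\tilde y-1_N\otimes\dot y.$$
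Up to a permutation, $\mathcal H$ is block diagonal with blocks $(L+\operatorname{diag}\{a_{1j},\dots,a_{Nj}\})\otimes I_m$. By Lemma 1, there is $Q>0$ with $Q\mathcal H+\mathcal H^TQ=I$.

Let $W=\frac12\|\bar y\|^2+\tilde y^TQ\tilde y$ and $\kappa=\theta(1+2\sqrt N\|Q\|)$. Then
$$\dot W\le-\alpha\omega\|\bar y\|^2-\|\tilde y\|^2+\alpha\kappa\|\tilde y\|(\|\bar y\|+\|\tilde y\|).$$
The right side is negative definite for $\alpha<\alpha^*:=(\kappa+\kappa^2/(4\omega))^{-1}$. So $(\bar y,\tilde y)$ is globally exponentially stable.

Since $C$ has a pole at zero, the compensator has a rest state with zero input and output $-f_i(x_i^*,0,\dots,0)$. This gives a closed-loop equilibrium with $x=x^*$. Let bars denote deviations from it, and let $Z$ be the full deviation state. The closed-loop vector field is globally Lipschitz, so solutions exist for all time.

Fix a player and let $k=n_i$. The player and its compensator form a linear system driven by $\bar f_i$ and $\bar y_i$. Write $C=C_{\rm num}/C_{\rm den}$ in lowest terms. The characteristic polynomial of each coordinate is $s^kC_{\rm den}+C_{\rm num}$. It is Hurwitz, by Lemma 5 and $C_{\rm num}(0)\ne0$.

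For $l<k$, the transfer function from $\bar f_i$ to $\bar x_i^{(l)}$ is $s^l/(s^k+C)$. Its $H_\infty$ norm is at most $4/c_n\le1/(100n)$. Let $\|\cdot\|_t$ be the norm of $L_2[0,t]$. Assumption 2 gives
$$\|\bar f_i\|_t\le\sum_{l<k}\|\bar x_i^{(l)}\|_t\le\tfrac1{100}\|\bar f_i\|_t+\gamma_1\|Z(0)\|,$$
where the last term bounds the responses to the initial state and to $\bar y_i$. It follows that $\int_0^\infty\|Z\|^2\le\gamma_2\|Z(0)\|^2$. Here and below, the constants $\gamma_j$ do not depend on $t$ or $Z(0)$.

Integrating $\frac d{dt}\|Z\|^2$ and using the Lipschitz bound gives $\|Z(t)\|^2\le\gamma_3\|Z(0)\|^2$. By time invariance,
$$t\|Z(t)\|^2\le\gamma_3\int_0^t\|Z\|^2\le\gamma_2\gamma_3\|Z(0)\|^2.$$
Thus $\|Z\|$ is halved over every interval of length $4\gamma_2\gamma_3$, which proves global exponential stability. ∎

**Theorem 2.** *In the setting of Theorem 1, let $m=1$ and let $\mathcal F$ be $C^1$. Then algorithm (5) is smooth, $q\le(n-1)H+1$, and*
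$$\max\Big\{\log\Lambda,\ \log\frac1\tau\Big\}\le e^{n/H}\big(2n\log(400H)+\log n\big).\tag{8}$$
*For $H=\lceil n\log n\rceil$, the right side is $2n\log(n\log n)+O(n)$, and*
$$\log\Gamma\le\tfrac12n^2\log(n\log n)+O(n^2).$$

*Proof.* The references do not depend on $x$, so $K=-C$. From (3), $\log c_{k-1}\le(1+1/H)\log c_k+2\log g$. Iterating gives
$$\log(200c_j)\le e^{n/H}\big(2(n-j+1)\log g+\log n\big).\tag{9}$$
The proof of Lemma 5 shows that
$$|C(s)|\le\tfrac54c_j|s|^{j-1}\qquad(s\in\overline{\mathbb C}_+,\ |s|\ge c_j/4).\tag{10}$$
Hence $\Lambda\le4c_1$. Lemma 5 also gives $\tau\ge1/(200c_1)$, so (8) follows from (9).

Now let $s\neq0$ be imaginary. If $|s|\le4c_k$, then (6) gives
$$|T_k|=\Big|s^k-\frac{s^{2k}}{s^k+C}\Big|\le2(4c_k)^{k+1}.$$
If $|s|\ge4c_k$, then $|T_k|\le2|C|$ by (10). Take the smallest $j$ with $c_j\le|s|$. Then (10) bounds $|C|$ by $\frac54c_{j-1}^{\,j}$ if $j>1$, and by $\frac54c_1$ if $j=1$. Therefore $\Gamma\le2\max_j(4c_j)^{j+1}$.

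The remaining claims follow from (9), because $2(j+1)(n-j+1)\le(n+2)^2/2$, and $e^{n/H}=1+O(1/\log n)$ for the stated $H$. ∎

**Remark 2.** If the order is known to be $n$, one may use
$$C_0(s)=\frac{c\,(s+1)^n}{s(1+s/b)^{n-1}},\qquad c=400n,\quad b=400nc.\tag{11}$$
Cases (a), (b) and (d) of Lemma 5 apply with $k=n$, $c_n=c$ and $t\le1/(200c)$. The loop $C_0/s^n$ then has crossover frequency $O(n)$ and tolerates delays of order $1/n$.

### 3.2. Lower Bounds for All Smooth Algorithms

Throughout this subsection, $m=1$, $n\ge3$, and $K$ belongs to an arbitrary smooth $n$-universal algorithm. Put
$$R=\lceil e^{100}\rceil,\qquad v_k(s)=\frac{K(s)}{s^k},\qquad E(r)=\frac{\log|K(r)|}{\log r}\quad(r\ge R).$$
The exponent $E$ is continuous with values in $[-\infty,\infty]$. We show that it must descend from almost $n$ to $2$ before the frequency $\Lambda$, and that it can only descend slowly.

**Lemma 6.** *Let $2\le k\le n-1$.*

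*(i) Let $s_0\in\mathbb C_+$, $|s_0|\ge R$ and $\delta:=\big|\log|v_k(s_0)|\big|\le\frac12\log|s_0|$. On the disc $|s-s_0|\le\frac14\operatorname{Re}s_0$, the function $K$ has no zero or pole, and $\big|\log|v_k|\big|\le12+\frac43\delta$.*

*(ii) If $r,r'\ge R$, $E(r)=k$ and $E(r')=k\pm\frac12$, then $\max\{r/r',r'/r\}\ge\frac1{16}\log r'$.*

*Proof.* Define
$$\phi=\frac{sv_k-1}{s-v_k},\qquad\text{so that}\qquad\phi-1=\frac{(s+1)(v_k-1)}{s-v_k}.$$
By Lemma 4, $v_k$ omits $1/s$, $1$ and $s$ in $\mathbb C_+$. At a pole of $K$ we have $\phi=-s$. Hence $\phi$ is holomorphic in $\mathbb C_+$ and omits $0$ and $1$.

Moreover,
$$\phi=v_k\,\frac{1-1/(sv_k)}{1-v_k/s},\qquad v_k=\phi\,\frac{1+1/(s\phi)}{1+\phi/s}.$$
So if either $\log|v_k|$ or $\log|\phi|$ has absolute value at most $\log(|s|/3)$, the two differ by at most $\log2$.

On the disc in (i), inequality (1) gives
$$\big|\log|\phi(s)|\big|\le\tfrac43(7+\log2+\delta)\le11+\tfrac23\log|s_0|\le\log(|s|/3).$$
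The preceding comparison now proves (i).

In (ii), inequality (1) gives
$$\tfrac12\log r'-\log2\le(7+\log2)\max\{r/r',r'/r\}.$$
The claim follows because $\log r'\ge100$. ∎

**Lemma 7.** *There is $r\ge R$ with $E(r)\ge n-R$.*

*Proof.* By Lemma 4, the function $s-K/s^{n-1}$ omits $[-1,1]$ in $\mathbb C_+$. The map $\beta\mapsto(\beta+1/\beta)/2$ takes the unit disc conformally onto the complement of this segment in the Riemann sphere. Hence
$$s-\frac{K}{s^{n-1}}=\frac12\Big(\beta+\frac1\beta\Big),$$
where $\beta$ is holomorphic in $\mathbb C_+$, real on the positive axis, and satisfies $|\beta|<1$. Put
$$P(s)=\frac{2s\beta-\beta^2-1}{s+1}=\frac{2\beta K}{s^{n-1}(s+1)}.$$
Then $P$ is holomorphic and $|P|\le3$. Since $\beta(1/2)$ is real, $|P(1/2)|\ge1/2$.

In the domain $\mathbb C_+\setminus[R,\infty)$, the slit has harmonic measure $\frac2\pi\operatorname{Re}\arcsin(s/R)$. At $s=1/2$ this is at least $1/(\pi R)$. Lemma 3 gives
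$$\sup_{r\ge R}|P(r)|\ge3\cdot6^{-\pi R}.$$
Since $|P(r)|\le2|K(r)|/r^n$, some $r\ge R$ satisfies $|K(r)|\ge6^{-\pi R}r^n\ge r^{n-R}$. ∎

**Lemma 8.** *$E(r)<2$ for all $r>\max\{\Lambda,R\}$.*

*Proof.* The set $\{s\in\overline{\mathbb C}_+:|K(s)|\ge|s|^2\}$ is compact because $K$ is proper. Let $s_0$ be a point of largest modulus $\rho$ in this set, and suppose that $\rho>\max\{\Lambda,R\}$. The definition of $\Lambda$ gives $\operatorname{Re}s_0>0$. Maximality gives $|v_2(s_0)|=1$.

In $\Omega=\{s\in\mathbb C_+:|s|>\rho\}$, we have $|v_2|\le1$. On the two imaginary rays of $\partial\Omega$, we have $|v_2|\le1/\rho$. These rays have harmonic measure
$$h(s)=1-\frac2\pi\arctan\frac{2\rho\operatorname{Re}s}{|s|^2-\rho^2}.$$

Take $s_1=(1+\epsilon)s_0$ with $\epsilon=\operatorname{Re}s_0/(4\rho)\le1/4$. At $s_1$, the argument of the arctangent is $8(1+\epsilon)/(2+\epsilon)\le5$, so $h(s_1)\ge1/8$. Lemma 3 yields
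$$\log|v_2(s_1)|\le-\tfrac18\log\rho<-12.$$
But $|s_1-s_0|=\frac14\operatorname{Re}s_0$, which contradicts Lemma 6(i) with $\delta=0$. ∎

**Theorem 3.** *Let $m=1$ and let Assumption 3 hold. There is an absolute constant $n_0$ such that, for $n\ge n_0$, every smooth $n$-universal algorithm satisfies*
$$\min\Big\{\log\Lambda,\ \log\frac1\tau\Big\}\ge2n\log(n\log n)-O(n),\tag{12}$$
$$\log\Gamma\ge\tfrac12n^2\log(n\log n)-O(n^2),\tag{13}$$
$$\log\log\Lambda\ge\frac{n^2}{600\,q}.\tag{14}$$

*Proof.* (i) *Bandwidth.* Put $n'=n-R$ and $J=2(n'-2)$. By Lemmas 7 and 8, for each $0\le j\le J$ there is a largest $r_j\ge R$ with $E(r_j)=n'-j/2$. Beyond $r_j$, the function $E$ stays below this value. Hence
$$R\le r_0<r_1<\dots<r_J\le\Lambda.$$

Of any two consecutive values $E(r_j)$, one is an integer in $[2,n-1]$. With $\lambda_j=\log r_j$, Lemma 6(ii) gives
$$\lambda_{j+1}\ge\lambda_j+\log(\lambda_j/16),\qquad\lambda_0\ge100.\tag{15}$$
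First, (15) implies $\lambda_j\ge100+j$. Inserting this in (15) and summing gives $\lambda_j\ge\gamma j\log j$ for an absolute constant $\gamma>0$. Inserting once more gives
$$\lambda_j\ge\sum_{l=2}^{j-1}\log\frac{\gamma l\log l}{16}\ge j\log(j\log j)-O(j).\tag{16}$$
Taking $j=J=2n-O(1)$ proves the bound on $\Lambda$.

(ii) *Delay margin.* By continuity, $|K(\mathbf i\Lambda)|=\Lambda$. So $K(\mathbf i\Lambda)e^{-\mathbf it\Lambda}=\mathbf i\Lambda$ for some $0\le t<2\pi/\Lambda$. Thus $\tau<2\pi/\Lambda$, which completes (12).

(iii) *Noise gain.* Take $k=\lfloor n/2\rfloor$ and $j=2(n'-k)=n-O(1)$. Since $|K(r_j)|=r_j^k$, we have $|T_k(r_j)|\ge r_j^k/2$. The function $T_k$ is proper and has no pole in $\overline{\mathbb C}_+$. The maximum principle and (16) give (13).

(iv) *Order.* Write $K=K_{\rm num}/K_{\rm den}$ in lowest terms. By Lemma 4, $s^nK_{\rm den}-K_{\rm num}$ is Hurwitz. Its coefficient of $s^{n-1}$ is therefore nonzero, so $q\ge n-1$.

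For $3\le k\le n'$, let $\sigma_k=\lambda_{2(n'-k)}$. Let $\sigma_k'$ be the first $\lambda>\sigma_k$ with $E(e^\lambda)=k-\frac12$. The intervals $I_k=[\sigma_k,\sigma_k']$ are disjoint subsets of $[1,\log\Lambda]$, and $k-\frac12\le E(e^\lambda)\le k$ on $I_k$.

Put $Y(\lambda)=\log|K(e^\lambda)|$ and $S_k=\sigma_k'/(\sigma_k'-\sigma_k)$. The mean of $Y'-k$ over $I_k$ is $-S_k/2$.

By Lemma 6(i), $\log|v_k|$ is harmonic and bounded by $12$ in absolute value on the disc with centre $e^{\sigma_k}$ and radius $e^{\sigma_k}/4$. The interior gradient estimate gives $|Y'(\sigma_k)-k|\le96$. Therefore
$$\int_{I_k}|Y''|\,d\lambda\ge S_k/2-96.\tag{17}$$

Let $\zeta$ be one of the at most $2q$ finite zeros and poles of $K$, counted with multiplicity. For $r=e^\lambda$ with $\lambda\in I_k$, Lemma 6(i) gives $|r-\zeta|\ge r/4$, and so $r+|\zeta|\le9|r-\zeta|$. The contribution of $\zeta$ to $|Y''|$ is at most
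$$\frac{r|\zeta|}{|r-\zeta|^2}\le\frac{81\,r|\zeta|}{(r+|\zeta|)^2}.$$
The right side has integral at most $81$ over all real $\lambda$. Summing (17) thus gives $\sum_kS_k\le324q+192n$.

Finally, $\log(\sigma_k'/\sigma_k)\ge1/S_k$. By the Cauchy–Schwarz inequality,
$$\log\log\Lambda\ge\sum_{k=3}^{n'}\frac1{S_k}\ge\frac{(n-R-2)^2}{324q+192n}.$$
Since $q\ge n-1$, this proves (14) for large $n$. ∎

The two subsections now combine as follows.

**Theorem 4.** *Let Assumptions 1 and 3 hold, with $m=1$ and $\mathcal F\in C^1$. Let $\Lambda^*$, $\tau^*$ and $\Gamma^*$ be the infimal bandwidth, supremal delay margin and infimal noise gain of smooth $n$-universal algorithms. As $n\to\infty$,*
$$\Lambda^*=(n\log n)^{2n}e^{O(n)},\qquad\tau^*=(n\log n)^{-2n}e^{O(n)},\qquad\Gamma^*=(n\log n)^{n^2/2}e^{O(n^2)}.$$
*The distributed algorithm (5) attains all three estimates simultaneously. If the order is at most $q$, where $q\ge n$, the infimal bandwidth $\Lambda_q^*$ satisfies*
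$$\log\log\Lambda^*_q=\Theta\big(n^2/q+\log n\big).$$

*Proof.* Theorem 3 gives all the impossibility bounds. Theorem 2 with $H=\lceil n\log n\rceil$ matches the first three. For the last claim, choose
$$H=\min\Big\{\Big\lfloor\frac{q-1}{n-1}\Big\rfloor,\ \lceil n\log n\rceil\Big\}.$$
The order is then at most $q$, and $n/H\le2n^2/q+1$. So (8) gives $\log\log\Lambda\le2n^2/q+O(\log n)$. ∎

**Remark 3.** The lower bounds use only the test configurations, in which all players are linear and only one is uncertain. More communication, or full knowledge of the game, does not avoid them. They do not cover time-varying or switching algorithms, or adaptive ones whose full state has no exponentially stable equilibrium. They are also asymptotic: we have not optimized the constants, and our $n_0$ is very large.

## 4. Examples

Both examples are analytical.

*Example 1: Faster differentiation does not replace knowledge of the order.* Apply the known-order compensator (11), with $n\ge5$, to the player $x^{(3)}=u$. Let $b\to\infty$ with $c$ fixed, as one does with a high-gain observer. The characteristic equation is
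$$s^3\Big(\frac1b+\frac1s\Big)^{n-1}+c\Big(1+\frac1s\Big)^n=0.$$
Put $s=b^{(n-1)/3}\sigma$. The left side tends to $\sigma^3+c$, locally uniformly in $\sigma\ne0$. This limit has two zeros in $\mathbb C_+$. By Hurwitz's theorem on zeros of limits, the loop is unstable for all large $b$. The separate stages in (4) prevent this.

*Example 2: The effect of controller order.* For $H=1$, recursion (3) gives $gc_1=(gc_n)^{2^{n-1}}$. With $n=100$, the compensator has $100$ states and $\log c_1\approx10^{31}$. For $H=461$, it has at most $45640$ states, and (8) gives $\log\Lambda<3020$. Additional states remove one level of exponentiation, but Theorem 3 shows that they cannot remove the other.

## 5. Conclusions

Exponential Nash equilibrium seeking by output feedback remains possible for Lipschitz players in strongly monotone games when only a bound $n$ on their orders is known. For scalar decisions and smooth time-invariant algorithms, the required bandwidth is $(n\log n)^{2n}e^{O(n)}$, compared with $O(n)$ for a known order. The best delay margin is correspondingly small. Thus the known-order assumption of [1] can be removed, but only at a superexponential price within this class. Whether time-varying feedback, or coupling between the coordinates of a vector decision, can lower that price is not settled here.
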